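# A Short Proof of Nonparametric Efficiency for Dynamic Treatment Regimes with Competing Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal studies often target the probability of a clinical event under a dynamic treatment regime when death may intervene and participants may be lost to follow-up. Shah et al. (2026) derived the efficient influence function of this probability and showed that the resulting estimator is efficient under a product rate condition at each time point. We give a short, self-contained proof of both results. The main step evaluates the estimating function at the weights of one distribution and the outcome regressions of another. This function is unbiased under both distributions, so the difference of the two parameter values is a single integral with no remainder. The influence function then follows by dominated convergence, without factorizing the likelihood, decomposing a score, or differentiating a nuisance function. One summation by parts supplies this unbiasedness, the g-formula, and the bias of the estimator.

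## 1 Introduction

A dynamic treatment regime (DTR) assigns treatment at each visit according to the patient's history. Estimating the risk of an event under such a regime from observational data requires adjustment for time-varying confounding and loss to follow-up, and must allow for competing events such as death (Robins, 1986; Young et al., 2020).

Shah et al. (2026) treat this problem in discrete time. Their main result has two parts: a formula for the efficient influence function (EIF), and the asymptotic linearity and efficiency of the estimator built from it (their Theorems 3 and 4). Their proof, including identification, uses five preliminary facts and seven lemmas. At horizon $k$, it splits the score into $5k$ conditional scores and pairs them with each term of the candidate EIF.

The estimator belongs to the augmented inverse probability weighted family (Robins et al., 1994; Bang and Robins, 2005), for which other arguments are available. Its bias formula appears in Luedtke et al. (2017, Lemma 1) and Rotnitzky et al. (2017), and Díaz et al. (2022) extend that theory to competing risks. Chernozhukov et al. (2022) give a related formula in terms of cumulative weights, with different rate conditions. The EIF can be obtained by projecting onto the factors of the likelihood (Levy, 2019), by showing that a von Mises remainder is negligible along submodels (Kennedy, 2022), or from Neyman orthogonality (Chen et al., 2026). Each of these routes differentiates nuisance functions along a submodel or bounds a product of propensity and regression perturbations.

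Our proof needs neither step. Let $\Psi$ be the parameter, and let $F(w,v)$ be the estimating function with weights $w$ and regressions $v$. For two laws $P$ and $Q$, the function $F(w^P,v^Q)$ is unbiased under $P$ because its weights are correct, and unbiased under $Q$ because its regressions are correct. Hence

$$\Psi(Q)-\Psi(P)=\int F(w^P,v^Q)\,d(Q-P). \tag{1}$$

To differentiate $\Psi$, we need only know that $v^Q\to v^P$ as $Q\to P$. Identity (1) is a rearrangement of double robustness, and related exact identities occur in van der Laan (1995) and van der Laan and Robins (2003). Our contribution is to use it as the proof of differentiability, so that the bias formula already needed for the estimator also yields the EIF.

Section 2 gives the setting and states the results, and Section 3 compares the argument with earlier ones. The Supplementary Material contains the complete proofs, which use no result from the papers above.

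## 2 Methods

### 2.1 Notation and Data Structure

We observe $n$ independent trajectories with law $P$. At each time $t=0,\dots,K$, the variables $Z_t,Y_t,X_t,A_t,U_t$ are recorded in that order. The nondecreasing indicators $Z_t$ and $Y_t$ mark the competing event and the event of interest, with $Y_0=Z_0=0$. The covariates are $X_t$, the treatment is $A_t$, and the nonincreasing indicator $U_t$ equals one while the participant is uncensored. Overbars denote histories and underbars denote futures. We write $\mathbb E$ for expectation under $P$, $\|\cdot\|$ for the $L_2(P)$ norm, and $\mathbb P_n$ for the sample average.

Fix a DTR $d$, whose rules $d_t$ are deterministic functions of the history preceding $A_t$. Let $C_t=\mathbf 1(\overline A_t=\overline d_t)$, and set $C_{-1}=U_{-1}=1$. Fix also a horizon $k\in\{1,\dots,K\}$, and define

$$B_t=(1-Y_t)(1-Z_t)\quad(t<k),\qquad B_k=Y_k(1-Z_k),\qquad S_t=\prod_{j=1}^tB_j .$$

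For $t<k$, $S_t$ indicates that neither event has occurred, while $S_k$ indicates that the event of interest occurs first and at time $k$. For $0\le t<k$, put

$$J_t=S_tC_{t-1}U_{t-1},\qquad I_t=S_tC_tU_t .$$

These indicate membership in the risk set just before and just after $(A_t,U_t)$ is recorded. On $\{J_t=1\}$, the treatment path $\overline d_t$ is a function of $\overline X_t$.

### 2.2 Causal Estimand

A superscript $d$ denotes a potential outcome under the regime. The incidence and the cumulative incidence at time $k$ are

$$\psi_k=\mathbb E[S_k^d],\qquad \psi_k^*=\sum_{t=1}^k\psi_t .$$

Expanding $\Pr(S_k^d=1)$ by the chain rule gives the product of counterfactual hazards by which Shah et al. (2026) define $\psi_k$.

### 2.3 Causal Assumptions

We use the following parts of the assumptions of Shah et al. (2026), for $t=0,\dots,k-1$.

**Assumption 1 (Sequential Ignorability).** On $\{J_t=1\}$, the pair $(\underline Y^d_{t+1},\underline Z^d_{t+1})$ is independent of $A_t$ given $\overline X_t$, and of $U_t$ given $(\overline X_t,A_t)$.

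**Assumption 2 (Positivity).** Almost surely on $\{J_t=1\}$,

$$\pi_t(\overline X_t)\equiv\Pr(I_t=1\mid\overline X_t,J_t=1)>0 .$$

**Assumption 3 (Consistency).** If $C_t=U_t=1$, then $(\overline Y_{t+1},\overline Z_{t+1})=(\overline Y^d_{t+1},\overline Z^d_{t+1})$.

Here $\pi_t$ is the product $\pi_t^C\pi_t^U$ of their compatibility and censoring propensities. It need not be bounded away from zero. Assumption 3 is indexed by the censoring indicator that precedes the outcomes. Section S.5 explains why their assumption must be read in this way.

### 2.4 Identification

Define the weights and, starting from $G_{k+1}=1$, the iterated regressions

$$W_t=\frac{C_tU_t}{\prod_{j=0}^t\pi_j},\qquad G_{t+1}(\overline X_t)=\mathbb E[B_{t+1}G_{t+2}\mid\overline X_t,I_t=1],\qquad t=k-1,\dots,0. \tag{2}$$

Conditioning on $B_{t+1}$ shows that these are the functions $G^{(k)}_{t+1}$ of Shah et al. (2026). We take versions with $0<\pi_t\le1$ and $0\le G_{t+1}\le1$ everywhere. Only the values of $\pi_t$, $W_t$ and $G_{t+1}$ on $\{J_t=1\}$ enter the EIF and the estimator, so conventions off that event are immaterial.

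The nonparametric model consists of all observed-data laws satisfying Assumption 2. On this model, define $\Psi(P)=\mathbb E[G_1]$.

**Theorem 1** (Theorem 2 of Shah et al., 2026). *Under Assumptions 1–3, $\psi_k=\Psi(P)$.*

The proof is in Section S.2.

### 2.5 Nonparametric Estimation

#### 2.5.1 Efficient Influence Function

Shah et al. (2026) work with submodels along which derivatives and integrals may be interchanged. We make that requirement explicit. Let $\Lambda=1+\sum_{t=0}^{k-1}S_tW_t$, and write $\|\mu\|_\Lambda=\int\Lambda\,d|\mu|$ for a signed measure $\mu$. A submodel $P_\varepsilon$ through $P$ is *regular with score $s$* if

$$\mathbb E[\Lambda|s|]<\infty\qquad\text{and}\qquad\|P_\varepsilon-P-\varepsilon sP\|_\Lambda=o(\varepsilon), \tag{3}$$

where $sP$ has density $s$ with respect to $P$. Taking total masses gives $\mathbb E[s]=0$. As Section S.5 verifies, this definition covers:

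- **(a)** the submodel $(1+\varepsilon s)P$, for every bounded mean-zero $s$;
- **(b)** every submodel with densities $p_\varepsilon$ differentiable in $\varepsilon$ for which $\Lambda|\partial_\varepsilon p_\varepsilon|$ has an integrable envelope;
- **(c)** every submodel that is differentiable in quadratic mean, if the weights are bounded, as they are in Theorem 3.

The efficiency bound is the supremum of the Cramér–Rao bounds $\{\partial_\varepsilon\Psi(P_\varepsilon)|_{\varepsilon=0}\}^2/\mathbb E[s^2]$ over regular submodels with $0<\mathbb E[s^2]<\infty$.

**Theorem 2** (Theorem 3 of Shah et al., 2026). *Under Assumptions 1–3, the EIF of $\psi_k$ is*

$$\varphi_k=G_1-\psi_k+\sum_{t=1}^kW_{t-1}S_{t-1}(B_tG_{t+1}-G_t). \tag{4}$$

*That is, $\varphi_k$ is the almost surely unique integrable mean-zero function satisfying $\partial_\varepsilon\Psi(P_\varepsilon)|_{\varepsilon=0}=\mathbb E[\varphi_ks]$ along every regular submodel. The efficiency bound is $\mathbb E[\varphi_k^2]$, whether finite or infinite.*

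The proof is in Section S.3.

#### 2.5.2 The Estimator and its Asymptotic Properties

Given estimates $\hat\pi_t>0$ and $\hat G_t$, form $\hat W_t$ as in (2), set $\hat G_{k+1}=1$, and let

$$\hat\psi_k=\mathbb P_n\Big[\hat G_1+\sum_{t=1}^k\hat W_{t-1}S_{t-1}(B_t\hat G_{t+1}-\hat G_t)\Big]. \tag{5}$$

**Theorem 3** (Theorem 4 of Shah et al., 2026). *Let Assumptions 1–3 hold, and let the nuisance estimates be computed from an independent sample. Suppose there are constants $M<\infty$ and $c>0$ such that, for $t=1,\dots,k$:*

1. *$\|\hat W_{t-1}-W_{t-1}\|=o_p(1)$ and $\|\hat G_t-G_t\|=o_p(1)$;*
2. *$W_{t-1}\le M$ and $|B_t\hat G_{t+1}-\hat G_t|\le M$ almost surely;*
3. *$\prod_{j=0}^{t-1}\hat\pi_j\ge c$ almost surely;*
4. *$\|\hat G_t-G_t\|\,\|1/\hat\pi_{t-1}-1/\pi_{t-1}\|=o_p(n^{-1/2})$.*

*Then*

$$\sqrt n(\hat\psi_k-\psi_k)=\sqrt n\,\mathbb P_n\varphi_k+o_p(1)\rightsquigarrow N\big(0,\mathbb E[\varphi_k^2]\big),$$

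*and the limiting variance is the nonparametric efficiency bound.*

The proof is in Section S.4. Summing over horizons gives the corresponding result for the cumulative incidence.

**Corollary 1.** *Under Assumptions 1–3, the EIF of $\psi_k^*$ is $\sum_{t=1}^k\varphi_t$. If the conditions of Theorem 3 hold at each horizon up to $k$, then $\sum_{t=1}^k\hat\psi_t$ is asymptotically linear with this influence function.*

## 3 Discussion

All three theorems follow from one bias formula, Lemma 1 below. With the true weights and zero regressions, it equates the weighted mean with the g-formula. With the weights of $P$ and the regressions of $Q$, it gives (1). With estimated weights and regressions, it gives the bias of $\hat\psi_k$. The formula itself is known, and the weighting argument in Section S.2 and the sample-splitting step in Section S.4 are standard (Young et al., 2020; Kennedy, 2022).

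The main saving is in the derivation of the EIF. A score calculation differentiates each factor of the likelihood and is separate from the analysis of the estimator. A von Mises argument reuses the bias formula, but must then show that its remainder is $o(\varepsilon)$, which involves both the perturbed propensities and the perturbed regressions. The general theorem of Chen et al. (2026) requires differentiable nuisance paths, a bounded estimating function, and a Lipschitz bound in Hellinger distance. In (1), there is no remainder and the perturbed propensities do not appear. Only continuity of the regressions is left to check, and this takes one inequality. Since the weights stay fixed and are automatically integrable, the argument needs no lower bound on the propensities.

---

# Supplementary Material

## S.1 Notation and Preliminary Facts

Sums over $t$ run from $0$ to $k-1$. Positive functions $q_t(\overline X_t)$ generate a *weight sequence* $a$ by

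$$a_{-1}=1,\qquad a_t=I_t\Big/\prod_{j=0}^tq_j .$$

A *regression sequence* $b$ consists of almost surely bounded variables $b_t=S_tg_t(\overline X_t)$ for $0\le t<k$, together with $b_k=S_k$. The true sequences are $w_t=S_tW_t$, generated by $q=\pi$, and $v_t=S_tG_{t+1}$.

The estimating function has two classical forms, which are equal by summation by parts:

$$F(a,b)\equiv b_0+\sum_ta_t(b_{t+1}-b_t)=a_{k-1}S_k+\sum_t(a_{t-1}-a_t)\,b_t . \tag{S1}$$

By the first form, $\varphi_k=F(w,v)-\psi_k$.

For a function $f$ of $\overline X_t$, the definitions of $G_{t+1}$ and $\pi_t$ give, respectively,

$$\mathbb E[a_tf\,(v_{t+1}-v_t)]=0, \tag{P1}$$

$$\mathbb E[a_tf]=\mathbb E[a_{t-1}S_t(\pi_t/q_t)f]. \tag{P2}$$

For (P2), note that $a_{t-1}S_t=J_t/\prod_{j<t}q_j$ and $\mathbb E[I_t\mid\overline X_t,J_t]=J_t\pi_t$. Both facts hold when $a_tf$ is integrable, and (P2) also holds for every $f\ge0$. Taking $q=\pi$ and $f=1$ in (P2) gives $\mathbb E[w_t]\le\mathbb E[w_{t-1}]\le\dots\le1$. Thus $\Lambda$ is integrable.

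**Lemma 1.** *For any law $P$ in the model, any integrable weight sequence $a$, and any regression sequence $b$,*

$$\mathbb E[F(a,b)]-\Psi(P)=\sum_t\mathbb E\Big[a_{t-1}\Big(1-\frac{\pi_t}{q_t}\Big)(b_t-v_t)\Big].$$

*In particular, $\mathbb E[F(a,b)]=\Psi(P)$ if $q=\pi$ or $b=v$.*

*Proof.* The first form of (S1) and (P1) give $\mathbb E[F(a,v)]=\mathbb E[v_0]=\Psi(P)$. The second form gives

$$F(a,b)-F(a,v)=\sum_t(a_{t-1}-a_t)(b_t-v_t).$$

Take expectations and apply (P2) with $f=g_t-G_{t+1}$, using $b_t-v_t=S_tf$ and $a_tS_t=a_t$. ∎

## S.2 G-formula for the Incidence

*Proof of Theorem 1.* On $\{J_t=1\}$, consistency gives $S_t^d=1$, so there $S_k^d$ is a function of $(\underline Y^d_{t+1},\underline Z^d_{t+1})$. By Assumption 1, $\Pr(I_t=1\mid\overline X_t,S_k^d,J_t=1)=\pi_t$. Hence (P2) remains valid with $f=S_k^d$, and

$$\mathbb E[w_tS_k^d]=\mathbb E[w_{t-1}S_tS_k^d]=\mathbb E[w_{t-1}S_k^d].$$

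The second equality holds because $S_t=S_t^d\ge S_k^d$ wherever $w_{t-1}\neq0$. Iterating and using consistency once more, we obtain $\psi_k=\mathbb E[w_{k-1}S_k^d]=\mathbb E[w_{k-1}S_k]$.

Lemma 1 with $q=\pi$ and $b=(0,\dots,0,S_k)$ gives $\mathbb E[w_{k-1}S_k]=\Psi(P)$. This last identity also shows that $\Psi$ does not depend on the versions of the regressions. ∎

## S.3 Efficient Influence Function

*Proof of Theorem 2.* By Lemma 1 and Theorem 1, $\varphi_k$ is integrable with mean zero. Take a regular submodel, write $Q=P_\varepsilon$, and let $v_t^Q=S_tG_{t+1}^Q\in[0,1]$ be the true regression sequence of $Q$. The weights $w$ remain those of $P$. By (3), $\|Q-P\|_\Lambda\to0$, so $w$ is $Q$-integrable for small $\varepsilon$.

*Step 1: the difference quotient.* Apply Lemma 1 to the pair $(w,v^Q)$ under both laws. Under $P$ its weights are correct, and under $Q$ its regressions are correct. Subtracting gives

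$$\Psi(Q)-\Psi(P)=\int F(w,v^Q)\,d(Q-P).$$

The first form of (S1) shows that $|F(w,v^Q)|\le\Lambda$. Therefore, by (3),

$$\frac{\Psi(P_\varepsilon)-\Psi(P)}{\varepsilon}=\mathbb E[F(w,v^Q)\,s]+o(1). \tag{S2}$$

*Step 2: the limit.* Let $\delta_t=\mathbb E[w_{t-1}|v_t^Q-v_t|]$, so that $\delta_k=0$. For $t<k$, let $f$ be the sign of $G_{t+1}^Q-G_{t+1}$. Using (P2), and then (P1) under both $P$ and $Q$,

$$\begin{aligned}
\delta_t&=\mathbb E[w_tf\,(v_t^Q-v_t)]\\
&=\mathbb E[w_tf\,(v_{t+1}^Q-v_{t+1})]+\int w_tf\,(v_{t+1}^Q-v_t^Q)\,d(Q-P)\\
&\le\delta_{t+1}+\|Q-P\|_\Lambda .
\end{aligned}$$

Thus every $\delta_t$ tends to zero. The second form of (S1) and (P2) give $\mathbb E|F(w,v^Q)-F(w,v)|\le2\sum_t\delta_t\to0$. The integrand in (S2) therefore converges in probability, and it is dominated by $\Lambda|s|$. Hence the difference quotient tends to $\mathbb E[F(w,v)s]=\mathbb E[\varphi_ks]$.

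*Step 3: uniqueness and the bound.* Every bounded mean-zero $s$ is a score, so the values $\mathbb E[\varphi_ks]$ determine $\varphi_k$ among integrable mean-zero functions. By Cauchy–Schwarz, each Cramér–Rao bound is at most $\mathbb E[\varphi_k^2]$. Conversely, let $h=\varphi_k\mathbf 1(|\varphi_k|\le m)$ and $s=h-\mathbb E[h]$. Then $\mathbb E[\varphi_ks]=\mathbb E[h^2]\ge\mathbb E[s^2]$, so the efficiency bound is at least $\mathbb E[h^2]$. This increases to $\mathbb E[\varphi_k^2]$ as $m\to\infty$. ∎

## S.4 Asymptotic Results

*Proof of Theorem 3.* We may assume $c\le1\le M$. Condition on the training sample, and put $\hat w_t=S_t\hat W_t$, $\hat v_t=S_t\hat G_{t+1}$, and $D=F(\hat w,\hat v)-F(w,v)$. By (4) and (5),

$$\hat\psi_k-\psi_k-\mathbb P_n\varphi_k=\mathbb P_nD .$$

Condition 3 gives $\hat w_t\le1/c$. Condition 2 gives $|\hat v_{t+1}-\hat v_t|\le M$, and since $\hat v_k=S_k$, the sequence $\hat v$ is bounded. Lemma 1 therefore applies. Using $|1-\pi_t/\hat\pi_t|\le|1/\hat\pi_t-1/\pi_t|$, Cauchy–Schwarz, and Condition 4,

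$$|\mathbb E[D]|\le\frac1c\sum_t\|1/\hat\pi_t-1/\pi_t\|\,\|\hat G_{t+1}-G_{t+1}\|=o_p(n^{-1/2}).$$

Next, change the weights using the first form of (S1), and then the regressions using the second:

$$D=\sum_t(\hat w_t-w_t)(\hat v_{t+1}-\hat v_t)+\sum_t(w_{t-1}-w_t)(\hat v_t-v_t).$$

By Conditions 1 and 2,

$$\|D\|\le M\sum_t\big(\|\hat W_t-W_t\|+\|\hat G_{t+1}-G_{t+1}\|\big)=o_p(1).$$

The conditional second moment of $\sqrt n\,\mathbb P_nD$ is thus at most $\|D\|^2+n(\mathbb E[D])^2=o_p(1)$. By Markov's inequality its conditional tail probabilities tend to zero in probability, and bounded convergence gives $\sqrt n\,\mathbb P_nD=o_p(1)$.

Finally, $\varphi_k$ is bounded by Condition 2, so the central limit theorem applies. Theorem 2 identifies the limiting variance with the efficiency bound. ∎

## S.5 Remarks on the Hypotheses

**Regular submodels.** We verify the three cases listed in Section 2.5.1.

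In (a), the norm in (3) is zero and $\Lambda|s|$ is integrable. For small $\varepsilon$, the law $(1+\varepsilon s)P$ is equivalent to $P$, so it lies in the model.

In (b), take $s=\partial_\varepsilon p_\varepsilon|_{\varepsilon=0}/p_0$. The derivative vanishes where $p_0=0$, because densities are nonnegative. The mean value theorem and dominated convergence then give (3).

In (c), factor $p_\varepsilon-p_0=(\sqrt{p_\varepsilon}-\sqrt{p_0})(\sqrt{p_\varepsilon}+\sqrt{p_0})$. Cauchy–Schwarz gives $(p_\varepsilon-p_0)/\varepsilon\to sp_0$ in $L_1$. If $W_t\le M$, then $\pi_t\ge1/M$ almost surely on $\{I_t=1\}$, and hence on $\{J_t=1\}$ by positivity. The versions $\max(\pi_t,1/M)$ make $\Lambda$ bounded everywhere, and (3) follows.

With unbounded weights, some restriction on the submodels is necessary in any proof. Take $k=1$, no censoring or competing event, $X_0$ uniform on $(0,1)$, $\pi_0(x)=x^2$, and $Y_1=0$. Obtain $P_\varepsilon$ by setting $Y_1=1$ when $A_0=d_0$ and $X_0\le|\varepsilon|$. This moves mass $|\varepsilon|^3/3$, so the submodel is differentiable in quadratic mean with score zero. Yet $\Psi(P_\varepsilon)=|\varepsilon|$ is not differentiable at zero.

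**The index in the consistency assumption.** Shah et al. (2026) state consistency of the time-$t$ outcomes on $\{U_t=1\}$. In their temporal ordering, these outcomes are observed when $U_{t-1}=1$, and their formulas accordingly weight them by $W_{t-1}$. Assumption 3 adopts that reading, which their results require. To see this, let $K=1$ and $C_0=U_0=1$, with no covariates or competing event. Let $Y_1^d$ and $U_1$ be independent fair coins, and set $Y_1=U_1Y_1^d$. Consistency holds on $\{U_1=1\}$, but $\psi_1=1/2$ and $\mathbb E[G_1]=1/4$. Our proofs use consistency only through Theorem 1.
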